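\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\IQC}{IQC}
\newcommand{\T}{\mathbb{T}}
\newcommand{\lr}{\ell_2^\rho}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\begin{document}

\title{Exponential Stability from Integral Quadratic Constraints:\\
A Single-Trajectory Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Boczar, Lessard, and Recht uses integral quadratic constraints
(IQCs) to certify that a discrete-time linear system in feedback with a
nonlinearity converges at a prescribed exponential rate. Its proof rests on
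the homotopy argument of Megretski and Rantzer, which passes stability along a
chain of intermediate feedback loops. We give a self-contained proof that uses
one auxiliary trajectory and invokes the IQC once. The feedback gain is turned
down each time the accumulated output of the nonlinearity doubles, and the
resulting error is bounded by a geometric series. Like the original proof,
ours needs a bounded multiplier and a nonlinearity with finite gain in the
exponentially weighted norm. Examples show that the theorem is false if either
requirement is dropped.
\end{abstract}

\section{Introduction}\label{sec:intro}

Integral quadratic constraints (IQCs)~\cite{MR} reduce the stability analysis
of a linear system $G$ in feedback with a nonlinearity $\Delta$ to an
inequality on the frequency response of $G$. Boczar, Lessard, and
Recht~\cite[Thm.~8]{BLR} showed that moving this test from the unit circle to
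a circle of radius $\rho<1$ certifies that the state decays like $\rho^k$.

In this paper, we prove their theorem directly, using no stability theorem and
no factorization of the multiplier. The multiplier may be any bounded
measurable Hermitian function, and $\Delta$ may be any causal operator with
finite gain in the $\rho$-weighted norm. Both boundedness requirements are
used tacitly in~\cite{BLR}. The second is stated explicitly in the extended
version~\cite[Thm.~8]{BLPR}.

\paragraph{A special case.}
Write the loop as $y=f+G\Delta y$, where $f$ is the response to the initial
state, and suppose we already know that
$\norm{y}^2:=\sum_k\rho^{-2k}|y_k|^2$ is finite. Then the IQC applies to $y$.
Expanding one quadratic form gives $\norm{y}\le c\norm{f}$, and exponential
decay follows at once. The difficulty of the theorem is that the IQC says
nothing about a signal of infinite norm.

Our observation is that the general case can be brought to this one by changing
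the future of the trajectory. Follow the true loop up to an arbitrary time,
and from then on lower the feedback gain by $1/N$ whenever the accumulated
norm of $\Delta y$ doubles. Either the doubling stops or the loop ends up
open, so the new trajectory has finite norm. Moreover, the higher gains acted
only while the signal was geometrically smaller. Up to a relative error of
order $1/N$, the new trajectory therefore solves a loop with \emph{constant}
gain, and the calculation of the special case applies to it.

Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:main} contains
the proof. Section~\ref{sec:compare} compares it with earlier proofs,
Section~\ref{sec:examples} gives examples showing that the hypotheses are
needed, and Section~\ref{sec:conclusion} concludes.

\paragraph{Related work.}
The closest earlier argument is the homotopy proof of Megretski and
Rantzer~\cite{MR}. Its first step is the calculation in the special case
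above, which we reprove as Proposition~\ref{prop:sep}. The reduction of
exponential stability to stability in a weighted norm is the method
of~\cite{BLR,BLPR} and, in continuous time, of~\cite{HS}. The homotopy
argument remains in use for this purpose; see for
example~\cite[App.~D]{PT}. Homotopy theorems with weaker well-posedness
hypotheses are given in~\cite{Freeman,CKFS}.

A second family of proofs works on finite horizons. This is elementary when
the IQC is assumed to hold on every finite horizon~\cite{LRP}, but that is a
stronger hypothesis. For rational multipliers whose diagonal blocks have
suitable signs, a $J$-spectral factorization supplies such a
constraint~\cite{Seiler,CS}. Scherer and Veenman~\cite{SV} remove the sign
restriction by combining the factorization with an induction over scalings of
$\Delta$.

Two ingredients of our construction have older roots. Extending a finite piece
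of a trajectory to a square-summable one is the idea behind Yakubovich's
notion of minimal stability; see~\cite{Yakubovich}, and see~\cite{Shiriaev}
for its relation to~\cite{MR}. Changing a gain as the accumulated signal
energy grows is familiar from adaptive stabilization~\cite{Martensson}. Our
contribution is the doubling rule and its error bound,
Proposition~\ref{prop:ext}, which we have not seen elsewhere.

\section{Notation and preliminaries}\label{sec:prelim}

Fix $\rho\in(0,1)$. Signals are sequences $u=(u_0,u_1,\dots)$ of real vectors,
and $|\cdot|$ denotes the Euclidean norm or the induced matrix norm.
Throughout, $\norm{\cdot}$ is the \emph{weighted} norm
\[
\norm{u}^2:=\sum_{k=0}^\infty\rho^{-2k}|u_k|^2,
\]
and $\lr$ is the space on which it is finite. Let $\T$ be the unit circle and
let $\hat u(z):=\sum_k u_kz^{-k}$. By Parseval's identity, $\norm{u}^2$ is the
mean of $|\hat u(\rho z)|^2$ over $z\in\T$. The truncation $P_Tu$ keeps
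$u_0,\dots,u_T$ and sets all later entries to zero, with $P_{-1}u:=0$. An
operator $\Delta$, possibly nonlinear, is \emph{causal} if $(\Delta y)_k$
depends only on $y_0,\dots,y_k$. Such an operator acts on all sequences.

We study the interconnection
\begin{equation}\label{eq:loop}
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,\qquad u=\Delta y .
\end{equation}
It is \emph{exponentially stable with rate $\rho$} if there is a constant $K$
such that every trajectory satisfies $|x_k|\le K\rho^k|x_0|$ for all $k$. We
write $G$ both for the transfer function $C(zI-A)^{-1}B+D$ and for the map
from $u$ to $y$ with zero initial state. The following are standing
assumptions until Section~\ref{sec:examples}.
\begin{itemize}
\item[(A1)] All eigenvalues of $A$ have modulus less than $\rho$.
\item[(A2)] $\Delta$ is causal, and there is a constant $\gamma$ with
$\norm{\Delta y}\le\gamma\norm{y}$ for all $y\in\lr$.
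\item[(A3)] The multiplier $\Pi(\rho z)$ is a measurable Hermitian function of
$z\in\T$, and there is a constant $m$ with $|\Pi(\rho z)|\le m$ on $\T$.
\end{itemize}
For the minimal realizations considered in~\cite{BLR}, (A1) is the hypothesis
$G(\rho z)\in\mathcal{RH}_\infty$. It makes the constants
$g:=\max_{z\in\T}|G(\rho z)|$ and $a:=\sum_k\rho^{-k}|A^k|$ finite. Parseval's
identity, and the triangle inequality applied to
$x_k=A^kx_0+\sum_{j<k}A^jBu_{k-1-j}$, give
\begin{equation}\label{eq:linear}
\norm{Gu}\le g\norm{u}
\qquad\text{and}\qquad
\norm{x}\le a\bigl(|x_0|+\rho^{-1}|B|\,\norm{u}\bigr).
\end{equation}

\begin{defn}[$\rho$-IQC, \cite{BLR}]
For $y,u\in\lr$, let
\[
\sigma(y,u):=\frac1{2\pi}\int_\T
\bmat{\hat y(\rho z)\\ \hat u(\rho z)}^*\Pi(\rho z)
\bmat{\hat y(\rho z)\\ \hat u(\rho z)}\,|dz| .
\]
We write $\Delta\in\IQC(\Pi,\rho)$ if $\sigma(y,\Delta y)\ge0$ for every
$y\in\lr$.
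\end{defn}

The interconnection of $G$ and $\tau\Delta$ is \emph{well-posed} if the map
$(y,u)\mapsto(u-\tau\Delta y,\;y-Gu)$ on pairs of sequences has a causal
inverse. We use this only to advance the loop by one time step.

\begin{rem}\label{rem:step}
If the interconnection of $G$ and $\tau\Delta$ is well-posed, then for any
$y_0,\dots,y_{k-1}$ and any vector $b$, there is a $y_k$ with
\begin{equation}\label{eq:step}
y_k=b+\tau D(\Delta y)_k .
\end{equation}
Indeed, pad the given entries with zeros to obtain $\tilde y$. Let $h$ equal
$\tilde y-\tau G\Delta\tilde y$ except at time $k$, where
$h_k:=b-\tau(GP_{k-1}\Delta\tilde y)_k$. The preimage of $(0,h)$ solves
$y=h+\tau G\Delta y$, and $y$ agrees with $\tilde y$ before time $k$ because
the inverse is causal. At time $k$, this equation is~\eqref{eq:step}.
\end{rem}

\section{Frequency-domain condition}\label{sec:main}

We first show that any finite piece of a trajectory extends to a signal in
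$\lr$ that almost solves a loop with constant gain. The multiplier plays no
part in this step.

\begin{prop}\label{prop:ext}
Suppose the interconnection of $G$ and $\tau\Delta$ is well-posed for all
$\tau\in[0,1]$. Let $f\in\lr$, and let $\bar y$ be any sequence with
$\bar y=f+G\Delta\bar y$. Then for all integers $T\ge0$ and $N\ge1$, there
exist $y\in\lr$ and $\tau\in[0,1]$ such that
\[
P_Ty=P_T\bar y
\qquad\text{and}\qquad
\norm{y-f-\tau G\Delta y}\le\frac{2g\gamma}{N}\norm{y}.
\]
\end{prop}

\begin{proof}
Run the loop with a time-varying gain $\tau_k$:
\[
y=f+Gu,\qquad u_k=\tau_kw_k,\qquad w=\Delta y .
\]
Up to time $t_1:=T$, take $\tau_k=1$ and $y_k=\bar y_k$. Lower the gain by
$1/N$ immediately after each of the times $t_1<t_2<\cdots$, where $t_{j+1}$ is
the first $t>t_j$, if there is one, with
\[
\norm{P_tw}\ge2\norm{P_{t_j}w}.
\]
Stop switching if the gain reaches zero. Each $\tau_k$ is determined before
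time $k$, so Remark~\ref{rem:step} with $b=f_k+(GP_{k-1}u)_k$ supplies $y_k$
for every $k>T$.

Let $J\le N$ be the total number of switches and let $\tau:=1-J/N$ be the
final gain. If $J=N$, then $u$ has finite support. If $J<N$, then the norm
never doubles again, so $\norm{u}\le\norm{w}\le2\norm{P_{t_J}w}<\infty$. In
both cases $u\in\lr$, and hence $y\in\lr$.

Finally, $N(\tau_k-\tau)$ counts the indices $j$ with $t_j\ge k$, and
$\norm{P_{t_j}w}\le2^{j-J}\norm{w}$ by the doubling rule. Therefore
\[
\norm{u-\tau w}
=\frac1N\Bigl\lVert\sum_{j=1}^JP_{t_j}w\Bigr\rVert
\le\frac1N\sum_{j=1}^J2^{j-J}\norm{w}
\le\frac{2\gamma}{N}\norm{y}.
\]
Since $y-f-\tau G\Delta y=G(u-\tau w)$, the claim follows.
\end{proof}

Next is the standard estimate for signals that are known to have finite
norm~\cite{MR}.

\begin{prop}\label{prop:sep}
Suppose there is an $\epsilon>0$ with
\begin{equation}\label{eq:fdi}
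\bmat{G(\rho z)\\ I}^*\Pi(\rho z)\bmat{G(\rho z)\\ I}\preceq-\epsilon I
\qquad\text{for all }z\in\T .
\end{equation}
Then there is a constant $c$ such that $\norm{y}\le c\norm{y-Gv}$ for all
$y,v\in\lr$ with $\sigma(y,v)\ge0$.
\end{prop}

\begin{proof}
Let $r:=y-Gv$. Expand $\sigma$ at $(y,v)=(Gv,v)+(r,0)$, and use
\eqref{eq:fdi}, (A3), and the Cauchy--Schwarz inequality:
\[
0\le\sigma(y,v)\le-\epsilon\norm{v}^2+2m(1+g)\norm{v}\norm{r}+m\norm{r}^2 .
\]
Thus either $\norm{v}\le\norm{r}$ or $\epsilon\norm{v}\le m(3+2g)\norm{r}$.
Since $\norm{y}\le\norm{r}+g\norm{v}$, we may take
$c:=1+g\max\{1,\,m(3+2g)/\epsilon\}$.
\end{proof}

The theorem of Boczar, Lessard, and Recht follows by applying each proposition
once.

\begin{thm}[Exponential stability]\label{thm:main}
Fix $\rho\in(0,1)$ and assume \textup{(A1)--(A3)}. Suppose that:
\begin{enumerate}[i)]
\item the interconnection of $G$ and $\tau\Delta$ is well-posed for all
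$\tau\in[0,1]$;
\item $\tau\Delta\in\IQC(\Pi,\rho)$ for all $\tau\in[0,1]$;
\item the inequality~\eqref{eq:fdi} holds for some $\epsilon>0$.
\end{enumerate}
Then the interconnection~\eqref{eq:loop} is exponentially stable with rate
$\rho$.
\end{thm}

\begin{proof}
Consider a trajectory of~\eqref{eq:loop} with state $x$ and output $\bar y$.
Then $\bar y=f+G\Delta\bar y$, where $f_k:=CA^kx_0$ and
$\norm{f}\le a|C||x_0|$. Fix an integer $N>4cg\gamma$. Given $T$, take $y$ and
$\tau$ from Proposition~\ref{prop:ext}. By~ii), Proposition~\ref{prop:sep}
applies with $v=\tau\Delta y$, so
\[
\norm{y}\le c\norm{y-\tau G\Delta y}\le c\norm{f}+\tfrac12\norm{y}.
\]
Since $\norm{y}$ is finite, $\norm{P_T\bar y}\le\norm{y}\le2c\norm{f}$. As $T$
was arbitrary,
\begin{equation}\label{eq:gain}
\norm{\bar y}\le2c\norm{f}.
\end{equation}
Now \eqref{eq:linear} with $u=\Delta\bar y$ gives
$\rho^{-k}|x_k|\le\norm{x}\le a\bigl(1+2ac\gamma\rho^{-1}|B||C|\bigr)|x_0|$
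for all $k$.
\end{proof}

\begin{rem}
Condition~i) was used only to solve~\eqref{eq:step}. It may therefore be
replaced by the solvability of~\eqref{eq:step} for all data and all
$\tau\in[0,1]$. Solutions need not be unique, and the bound then holds for
every trajectory. If $D=0$, there is nothing to check.
\end{rem}

\begin{rem}
The proof of~\eqref{eq:gain} works for every $f\in\lr$, and also for $\rho=1$.
An input $e\in\lr$ added to $u$ only replaces $f$ by $f+Ge$. So the same lines
prove the discrete-time version of the IQC theorem of~\cite{MR}, under
(A1)--(A3) with $\rho=1$.
\end{rem}

\section{Comparison}\label{sec:compare}

The proof in~\cite{BLR,BLPR} rescales the loop, translates the IQC, and cites
the theorem of~\cite{MR}. It then returns to the state by steering to $x_0$
with a controllability argument and reconstructing $x_k$ with a deadbeat
observer. The steering and the observer can be replaced by the routine
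bound~\eqref{eq:linear}. The shortest earlier route known to us is therefore
the homotopy proof of~\cite{MR}, carried out in the weighted norm and followed
by~\eqref{eq:linear}.

That route shares Proposition~\ref{prop:sep} with ours. It continues with an
induction on the closed-loop operators $(I-\tau G\Delta)^{-1}$. At each stage,
boundedness of one inverse makes the IQC applicable, the IQC improves its gain
bound to a uniform one, causality transfers this bound to finite horizons, and
a small-gain argument gives boundedness of the next inverse.

Proposition~\ref{prop:ext} replaces this whole cycle by one explicit signal and
a geometric series. Our gain also passes through intermediate values, and
Section~\ref{sec:tau} shows that every proof must use such values somewhere.
However, we prove nothing about the intermediate loops. There is no stability
hypothesis to propagate and no closed-loop operator to estimate, and for each
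horizon the IQC is applied to a single signal at a single value of $\tau$.

The finite-horizon proofs in~\cite{LRP,Seiler,CS} do not cover all multipliers
allowed in Theorem~\ref{thm:main}. The one in~\cite[Thm.~9]{SV} covers general
rational multipliers in continuous time. It needs the
Kalman--Yakubovich--Popov lemma and a Riccati equation in addition to the
small-gain theorem and an induction.

\section{Examples}\label{sec:examples}

We now show that (A2) and (A3) cannot be omitted, and that ii) is needed for
intermediate gains. All three examples use $\rho=1/4$ and the scalar delay
\[
x_{k+1}=u_k,\qquad y_k=x_k,\qquad G(z)=1/z .
\]
Here (A1) holds, and i) holds for every causal $\Delta$ because $D=0$.

\subsection{Gain in the unweighted norm}

The statement in~\cite{BLR} asks that $\Delta$ be bounded without naming the
norm. Its proof applies the theorem of~\cite{MR} to the rescaled nonlinearity,
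whose boundedness is exactly (A2). If boundedness is read in the ordinary
$\ell_2$ norm instead, the statement is false. Consider the multiplier
\begin{equation}\label{eq:pi}
\Pi=\bmat{1&-G\\-G^*&|G|^2-1},
\qquad\text{for which}\qquad
\sigma(y,v)=\norm{y-Gv}^2-\norm{v}^2 .
\end{equation}
It satisfies (A3), and it satisfies iii) with $\epsilon=1$. Define
\begin{equation}\label{eq:delta}
(\Delta y)_k:=
\begin{cases}
y_0/(k+2)&\text{if }|y_j|\ge\rho^j|y_0|\text{ for all }j\le k,\\
0&\text{otherwise.}
\end{cases}
\end{equation}

\begin{prop}\label{prop:counter}
The operator~\eqref{eq:delta} is causal, has gain at most $1$ on $\ell_2$,
maps $\lr$ into itself, and satisfies \textup{ii)} for the
multiplier~\eqref{eq:pi}. Nevertheless, the closed-loop state is
$x_k=x_0/(k+1)$, so the loop is not exponentially stable at any rate.
\end{prop}

\begin{proof}
An input in $\lr$ eventually switches $\Delta$ off, and the last output before
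that moment dominates all earlier ones in the weighted norm. The calculation
is in the appendix.
\end{proof}

\subsection{Unbounded multipliers}

Let $\Delta$ be the identity, so that (A2) holds and $x_k=x_0$ for all $k$. On
the circle $|z|=\rho$, set $\Pi(\pm\rho):=-I$ and
\[
\Pi(z):=\frac{1}{2\operatorname{Im}G(z)}\bmat{0&-i\\ i&0}
\qquad\text{for }z\ne\pm\rho .
\]
For $z\ne\pm\rho$, the associated quadratic form is
$(p,q)\mapsto-\operatorname{Im}(p\bar q)/\operatorname{Im}G(z)$. It equals
$-1$ at $(G(z),1)$ and vanishes at $(p,\tau p)$ for real $\tau$. Hence ii) and
iii) hold. The only hypothesis that fails is the bound in (A3), and the state
does not decay.

\subsection{Intermediate gains}\label{sec:tau}

Let $\Delta$ again be the identity, and use the multiplier~\eqref{eq:pi}. Then
$\sigma(y,0)=\norm{y}^2$, and $\sigma(y,y)\ge8\norm{y}^2$ because
$|1-G(\rho z)|\ge3$ on $\T$. Thus ii) holds for $\tau=0$ and $\tau=1$, and all
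other hypotheses of Theorem~\ref{thm:main} hold, yet $x_k=x_0$ for all $k$.

\section{Conclusion}\label{sec:conclusion}

We proved the exponential stability theorem of~\cite{BLR} directly, for
bounded multipliers and nonlinearities with finite weighted gain. The proof
has two independent parts: well-posedness yields an approximate trajectory of
finite norm, and the IQC bounds that trajectory. Since the first part does not
involve the multiplier, it can be combined with any other argument that gives
$\norm{y}\le c\norm{y-\tau G\Delta y}$ on $\lr$ uniformly in $\tau\in[0,1]$.

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:counter}}

Causality is clear, and the $\ell_2$ gain is at most $1$ because
$\sum_{k\ge0}(k+2)^{-2}<1$. Since $1/(k+1)\ge4^{-k}$, induction on $k$ shows
that the closed loop always stays in the first case of~\eqref{eq:delta} and
that $x_k=x_0/(k+1)$.

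Now let $y\in\lr$ and $\tau\in[0,1]$, and put $v:=\tau\Delta y$ and $r:=y-Gv$.
By~\eqref{eq:pi}, it remains to show that $v\in\lr$ and
$\norm{v}\le\norm{r}$. If $y_0=0$, then $v=0$. Otherwise, since
$\rho^{-k}y_k\to0$, there is a first $n\ge1$ with $|y_n|<\rho^n|y_0|$. Then
$v_k=\tau y_0/(k+2)$ for $k<n$ and $v_k=0$ for $k\ge n$, so $v\in\lr$. In the
list $\rho^{-k}|v_k|$, $k=0,\dots,n-1$, each entry is at least twice the
previous one. Using $v_{n-1}=y_n-r_n$ and $y_0=r_0$, we obtain
\[
\norm{v}\le2\rho^{-(n-1)}|v_{n-1}|
=\tfrac12\rho^{-n}|y_n-r_n|
\le\tfrac12\bigl(|r_0|+\rho^{-n}|r_n|\bigr)\le\norm{r},
\]
as required.\qed

\end{document}
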